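# A short convergence proof for the viscosity projection method for class $\mathfrak T$ mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Dong and He for the iteration

$$x_{n+1}=\alpha_nP_{H(x_n,S_nx_n)}f(x_n)+(1-\alpha_n)S_nx_n,\qquad S_n=(1-w)I+wT_n,$$

in a real Hilbert space. Here $f$ is a contraction, the mappings $T_n\in\mathfrak T$ have a common fixed point and satisfy condition (Z), and $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$. We show that every sufficiently late step either lands within $\varepsilon$ of the solution or multiplies the distance to it by at most $1-c\alpha_n$, where $c>0$ is fixed. Convergence follows by induction. The proof needs no preliminary bound on the iterates, no separation into monotone and non-monotone cases, and no auxiliary lemma on real sequences. It covers the original range $w\in(0,1)$ and also $w=1$.

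**Key Words:** Class $\mathfrak T$ mappings, Cutter, Viscosity projection method, Condition (Z), Strong convergence.

**Mathematics Subject Classification:** 47H09, 47H10, 47J25.

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, $I$ is its identity mapping, and $\operatorname{Fix}(T)$ is the fixed point set of $T:H\to H$. The letter $f$ stands for a contraction of $H$, that is, a self-mapping with Lipschitz constant $\rho\in[0,1)$. Two points $x,s\in H$ determine the set

$$H(x,s):=\{z\in H:\langle z-s,x-s\rangle\le0\},$$

which is a closed half-space if $x\ne s$ and all of $H$ otherwise. The class $\mathfrak T$ of Bauschke and Combettes [4] consists of the mappings $T:H\to H$ with $\operatorname{Fix}(T)\subset H(x,Tx)$ for every $x\in H$.

For a nonexpansive (that is, $1$-Lipschitz) mapping $T$, the viscosity method

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n \tag{1}$$

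goes back to Moudafi [13], and to Halpern [9] when $f$ is constant. Maingé [12] treated relaxed quasi-nonexpansive mappings. Further extensions are due to Wongchan and Saejung [15] and, for sequences of mappings, to Aoyama and Kohsaka [2]. Dong and He [6] added a metric projection and studied

$$x_{n+1}=\alpha_nP_{H(x_n,S_nx_n)}f(x_n)+(1-\alpha_n)S_nx_n,\qquad S_n=(1-w)I+wT_n, \tag{2}$$

where $T_n\in\mathfrak T$. Their main result [6, Theorem 2.1] is Theorem 2.1 below with $w\in(0,1)$.

The proof in [6] first bounds the iterates. It controls the projection term through an explicit formula and a strong monotonicity estimate. It then argues separately according to whether the error is eventually monotone, using Maingé's index lemma [11] when it is not.

For iterations of type (1), this scheme has been arranged in several ways. Aoyama, Kimura and Kohsaka [1] combine Maingé's lemma with Xu's lemma [16] on recursions $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$. Saejung and Yotkaew [14] and He and Yang [10] move the two cases into a lemma on real sequences. A variant familiar from work on split fixed point problems avoids the cases by including the squared residual, divided by $\alpha_n$, in the term $b_n$ of Xu's lemma. Each of these routes has a boundedness step, a weak compactness step and a lemma on real sequences.

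In this paper only the weak compactness step remains. We write (2) as a projection of the ordinary viscosity step

$$V_nx:=\alpha_nf(x)+(1-\alpha_n)S_nx, \tag{3}$$

and prove one estimate for $V_n$, valid on the whole space for large $n$. Points violating the estimate would satisfy a single inequality, (10) below, which bounds them, forces their residuals to zero, and then gives a contradiction. Remark 2.3 credits the ingredients taken from earlier work.

Our notation is as follows.

1. The arrows $\to$ and $\rightharpoonup$ indicate strong and weak convergence.
2. $\mathcal F:=\bigcap_{n\ge1}\operatorname{Fix}(T_n)$.
3. $P_Kx$ is the point nearest to $x$ in a nonempty closed convex set $K$.

For the main theorem we take for granted Banach's contraction principle, the existence of weakly convergent subsequences of bounded sequences, and two standard facts on projections [8]: $P_K$ is nonexpansive, and for $z\in K$,

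$$z=P_Kx\iff\langle x-z,v-z\rangle\le0\quad\text{for all }v\in K. \tag{4}$$

**Definition 1.1.** Suppose $\mathcal F\neq\emptyset$. The sequence $\{T_n\}$ satisfies *condition (Z)* if, whenever $\{z_n\}$ is bounded and $z_n-T_nz_n\to0$, every weak subsequential limit of $\{z_n\}$ lies in $\mathcal F$.

The first lemma is standard (see [4]), and we include its proof.

**Lemma 1.1.** *Let $T\in\mathfrak T$, $w\in(0,1]$ and $S=(1-w)I+wT$. Then $\operatorname{Fix}(T)$ is closed and convex. For all $x\in H$ and $p\in\operatorname{Fix}(T)$ we have $p\in H(x,Sx)$ and*

$$\|Sx-p\|^2\le\|x-p\|^2-\|x-Sx\|^2. \tag{5}$$

*Proof.* Since $z\in H(z,Tz)$ forces $z=Tz$, we have $\operatorname{Fix}(T)=\bigcap_{x\in H}H(x,Tx)$, which is closed and convex. Next,

$$\langle x-Sx,Sx-p\rangle=w\langle x-Tx,Tx-p\rangle+w(1-w)\|x-Tx\|^2\ge0.$$

Thus $p\in H(x,Sx)$, and expanding $\|(x-Sx)+(Sx-p)\|^2$ gives (5). ∎

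Consequently, if $\{T_n\}\subset\mathfrak T$ and $\mathcal F\ne\emptyset$, then $P_{\mathcal F}\circ f$ is a well-defined contraction. We denote its unique fixed point by $x^*$. By (4), this point is also the unique solution of

$$x^*\in\mathcal F,\qquad\langle(I-f)x^*,v-x^*\rangle\ge0\quad\text{for all }v\in\mathcal F. \tag{6}$$

**Lemma 1.2.** *For $x,s,z\in H$ and $\alpha>0$,*

$$\alpha P_{H(x,s)}z+(1-\alpha)s=P_{H(x,s)}\big(\alpha z+(1-\alpha)s\big).$$

*Proof.* The dilation $Dy=s+\alpha(y-s)$ maps $H(x,s)$ onto itself and multiplies all distances by $\alpha$. It therefore sends the point of $H(x,s)$ nearest to $z$ to the point of $H(x,s)$ nearest to $Dz$. ∎

## 2 Main results

**Lemma 2.1.** *Let $\{T_n\}\subset\mathfrak T$ satisfy $\mathcal F\ne\emptyset$ and condition (Z), and let $f$ be a contraction with constant $\rho\in[0,1)$. Let $w\in(0,1]$ and $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$. Put $c=(1-\rho^2)/3$. Then for every $\varepsilon>0$ there is $N$ such that the mappings (3) satisfy*

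$$\|V_nx-x^*\|\le\max\{\varepsilon,\ (1-c\alpha_n)\|x-x^*\|\}\qquad\text{for all }n\ge N,\ x\in H. \tag{7}$$

*Proof.* Move the origin to $x^*$ and put $u=f(0)$. Then (6) says that $\langle u,v\rangle\le0$ for all $v\in\mathcal F$.

Suppose the claim fails for some $\varepsilon>0$. Then there are an infinite set $J\subset\mathbb N$ and points $z_n$, $n\in J$, whose images $y_n=V_nz_n$ satisfy

$$\|y_n\|>\varepsilon,\qquad\|y_n\|>(1-c\alpha_n)\|z_n\|. \tag{8}$$

For $n\in J$ put $d_n=z_n-S_nz_n$. By the convexity of $\|\cdot\|^2$ and (5),

$$\begin{aligned}
\|y_n\|^2-2\alpha_n\langle u,y_n\rangle&\le\|y_n-\alpha_nu\|^2\\
&=\|\alpha_n(f(z_n)-f(0))+(1-\alpha_n)S_nz_n\|^2\\
&\le\alpha_n\rho^2\|z_n\|^2+(1-\alpha_n)\big(\|z_n\|^2-\|d_n\|^2\big)\\
&=(1-3c\alpha_n)\|z_n\|^2-(1-\alpha_n)\|d_n\|^2.
\end{aligned} \tag{9}$$

Since $1-3c\alpha_n\le(1-c\alpha_n)^3$, (8) gives $(1-3c\alpha_n)\|z_n\|^2\le(1-c\alpha_n)\|y_n\|^2$. Substituting this in (9) and dividing by $\alpha_n$, we obtain

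$$c\|y_n\|^2+\frac{1-\alpha_n}{\alpha_n}\|d_n\|^2\le2\langle u,y_n\rangle\qquad(n\in J). \tag{10}$$

The first term of (10) gives $\|y_n\|\le2\|u\|/c$, so $\{z_n\}_{n\in J}$ is bounded by (8). The second term then gives $d_n\to0$ along $J$, because $\alpha_n\to0$. Hence

$$y_n-z_n=\alpha_n(f(z_n)-z_n)-(1-\alpha_n)d_n\to0\quad\text{along }J,$$

and along some subsequence of $J$ both $z_n$ and $y_n$ converge weakly to the same point $v$.

Set $z_n=0$ for $n\notin J$. Then $z_n-T_nz_n$ equals $d_n/w$ on $J$ and $0$ elsewhere, so $v\in\mathcal F$ by condition (Z). Passing to the limit along the subsequence, (8) and (10) yield

$$c\varepsilon^2\le2\langle u,v\rangle\le0,$$

a contradiction. ∎

**Theorem 2.1** (Dong and He [6], for $w<1$). *Let $\{T_n\}\subset\mathfrak T$ satisfy $\mathcal F\ne\emptyset$ and condition (Z), and let $f$ be a contraction. Let $w\in(0,1]$ and $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then, for every starting point $x_1\in H$, the sequence (2) converges strongly to the point $x^*=P_{\mathcal F}f(x^*)$, the unique solution of (6).*

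*Proof.* By Lemma 1.2, $x_{n+1}=P_{H(x_n,S_nx_n)}V_nx_n$. This projection is nonexpansive and fixes each point of $\mathcal F$ by Lemma 1.1. Hence

$$\|x_{n+1}-p\|\le\|V_nx_n-p\|\qquad\text{for all }p\in\mathcal F. \tag{11}$$

Given $\varepsilon>0$, take $c$ and $N$ from Lemma 2.1. By (11) with $p=x^*$, (7) and induction,

$$\|x_n-x^*\|\le\max\Big\{\varepsilon,\ \|x_N-x^*\|\prod_{k=N}^{n-1}(1-c\alpha_k)\Big\}\qquad(n\ge N). \tag{12}$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. So $\|x_n-x^*\|\le\varepsilon$ for all large $n$. ∎

**Remark 2.1.** Inequality (11) says that, from the same point, a step of (2) ends at least as close to each $p\in\mathcal F$ as an ordinary viscosity step. This is the comparison theorem [6, Theorem 2.2], which therefore needs no separate proof.

**Remark 2.2.** The convergence in Theorem 2.1 is uniform for $x_1$ in any bounded set. Indeed, $N$ in (12) does not depend on $x_1$. Moreover, (5) and (11) give $\|x_{n+1}-x^*\|\le\|x_n-x^*\|+\|f(x^*)-x^*\|$, so

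$$\|x_N-x^*\|\le\|x_1-x^*\|+N\|f(x^*)-x^*\|.$$

**Remark 2.3.** Several ingredients of the proof are known.

- Estimates like (9) are routine for Halpern-type methods; compare [1, Lemma 4.2]. Filling the gaps of a subsequence with a common fixed point in order to apply condition (Z) is the device of [1, Lemma 3.6].
- The idea of examining the steps at which the error fails to decrease is Maingé's [11, 12]. Arguments that trap an orbit in an $\varepsilon$-neighbourhood of the fixed point set occur in Yamada and Ogura [17] and Cegielski and Zalas [5]. A recent related lemma on real sequences is [3, Lemma 3.1].
- Lemma 1.2 is the positive homogeneity of the projection onto a cone. It puts (2) in a form close to the outer approximation method of Gibali, Reich and Zalas [7], who use the analogue of (11). Their regularity hypothesis concerns the norm distance to the constraint set rather than weak limits.

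The simplification comes from the choice of test in (8). Comparing $\|y_n\|$ with $(1-c\alpha_n)\|z_n\|$, rather than with $\|z_n\|$, splits the gain $3c\alpha_n$ in (9) into two parts. One part gives the term $c\|y_n\|^2$ in (10), which supplies all the boundedness needed. The other gives the product in (12), which replaces the lemmas on real sequences.

## 3 Deduced results

The consequences drawn in [6, Section 3] follow by the same reductions as there, now with the upper endpoint of the parameter range included. In this section $f$ is a contraction and $\{\alpha_n\}\subset(0,1)$ satisfies $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

We say that $I-T$ is *demiclosed at $0$* if $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$ imply $z=Tz$. A mapping $U$ with a fixed point is *quasi-nonexpansive* if $\|Ux-p\|\le\|x-p\|$ whenever $x\in H$ and $p\in\operatorname{Fix}(U)$.

**Theorem 3.1.** *Let $T\in\mathfrak T$ have a fixed point, let $I-T$ be demiclosed at $0$, and let $S=(1-w)I+wT$ with $w\in(0,1]$. Then every sequence satisfying*

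$$x_{n+1}=\alpha_nP_{H(x_n,Sx_n)}f(x_n)+(1-\alpha_n)Sx_n \tag{13}$$

*converges strongly to the fixed point of $P_{\operatorname{Fix}(T)}\circ f$.*

*Proof.* By demiclosedness, the constant sequence $T_n=T$ satisfies condition (Z). Apply Theorem 2.1. ∎

**Theorem 3.2.** *Let $U:H\to H$ have a fixed point. Suppose that $U$ is nonexpansive or, more generally, that $U$ is quasi-nonexpansive and $I-U$ is demiclosed at $0$. Let $S=(1-\gamma)I+\gamma U$ with $\gamma\in(0,\frac12]$. Then every sequence satisfying (13) converges strongly to the fixed point of $P_{\operatorname{Fix}(U)}\circ f$.*

*Proof.* If $U$ is nonexpansive, then $I-U$ is demiclosed at $0$ by the demiclosedness principle [8], so it suffices to treat the general case. The mapping $T=(I+U)/2$ has the same fixed points as $U$, and each such point $p$ satisfies

$$4\langle p-Tx,x-Tx\rangle=\|Ux-p\|^2-\|x-p\|^2\le0\qquad(x\in H).$$

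Thus $T\in\mathfrak T$, and $I-T=(I-U)/2$ is demiclosed at $0$. Apply Theorem 3.1 with $w=2\gamma$. ∎
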